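# Surface Form or Hidden Reasoning? A Rank-One Format Update Can Compute with Almost Its Whole Context Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based pruning has been explained as the removal of *format*: a low-rank feed-forward component that promotes a token such as "the" and leaves answer selection alone. We ask how much reasoning such a component can perform by itself. We prove that a rank-one update to the logit of one token, added to a fixed bigram model and reading the last $w$ tokens, can run any fixed program on $w-O(\log w)$ bits of memory. This is optimal up to the logarithmic term. The update is invisible to probability-based evaluation, and pruning the smallest singular value removes it exactly. As a consequence, a single threshold neuron with memory $w$ can have period $2^w/w^{O(1)}$. The best earlier bound known to us is $\exp(\Omega(\sqrt{w\log w}))$. We also show that, with a window of two tokens, rank two suffices to store a prefix of the greatest possible length.

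## 1 Introduction

Truncating the singular value decomposition (SVD) of a feed-forward matrix can raise the benchmark accuracy of a language model (Sharma et al., 2024). The discarded components tend to promote generic tokens (Chen et al., 2025).

The paper *Better Reasoning or Evaluation Bias?* (Anonymous, n.d.) interprets these components as surface form. In its theory, each token of an output prefix is stored as a rank-one term of the feed-forward layer (FFN). In its experiments, pruning suppresses the prefix, usually changes the ranking of answers little, and lowers free-form accuracy.

This leaves a question. A component that controls one token still decides, at every step, whether to emit it, and it can read its earlier decisions. **How much computation can a pure format component carry?** We determine the answer, measured in memory, up to an additive logarithm.

We make three contributions.

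1. We show that a rank-one format update with window $n+O(\log n)$ can run any fixed program on $n$ bits, with polynomial slowdown, bounded weights and constant margin (Theorem 1).
2. We determine the exponential growth rate of the longest period and the longest transient of a threshold neuron with memory (Theorem 2).
3. In the two-token architecture of Anonymous (n.d.), we show that rank two can generate a word containing every bigram exactly once (Theorem 3).

## 2 Preliminaries

### 2.1 Format Updates and Pruning

**Model.** Let $\mathcal V$ be the vocabulary and $w$ the window. Fix orthonormal embeddings $e_j(z)$, for $1\le j\le w$ and $z\in\mathcal V$, and orthonormal unembeddings $u_z$. The logit of $z$ at position $t$ is

$$u_z^\top W h_t,\qquad h_t=\sum_{j=1}^w e_j(z_{t-j}).$$

For $w=2$ this is the FFN path of Anonymous (n.d.), which uses the previous-token construction of Bietti et al. (2023). Larger $w$ repeats that construction at more lags. Decoding is greedy.

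**Format update.** Fix a format token $\tau$. A *format update* is a matrix $\Delta W=u_\tau v^\top$. It changes the logit of $\tau$ and no other logit.

**Rank-based pruning.** We write $[W]_k$ for the sum of the top $k$ singular components of $W$.

### 2.2 Evaluation Protocols

We use the three protocols of Anonymous (n.d.). *Probability-based* evaluation ranks the answer tokens. *Closed-form* evaluation scores the first generated token and counts $\tau$ as invalid. *Free-form* evaluation generates $T$ tokens. As in Joshi et al. (2025), we take the last of them as the answer.

## 3 Mechanistic Analysis of Format Updates

### 3.1 Theoretical Analysis: Format Can Carry a Computation

**Setting.** Take $\mathcal V=\{\tau,\mathsf{yes},\mathsf{no}\}$ and the base model

$$W'=u_{\mathsf{yes}}\,e_1(\tau)^\top+u_{\mathsf{no}}\big(e_1(\mathsf{yes})+e_1(\mathsf{no})\big)^\top .$$

It says $\mathsf{yes}$ after $\tau$ and $\mathsf{no}$ after anything else.

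**Programs.** A *program* $M$ is a deterministic Turing machine with a read-write main tape of exactly $n$ bits and a work tape of $O(\log n)$ cells. The main tape initially holds the input $x$. The finite state includes a one-bit *flag*. A halted program keeps its configuration forever, and its flag is then its answer.

**Theorem 1 (Format Can Reason).** *For every program $M$ there is a constant $C$ with the following property. For all large $n$ and every $w\ge n+C\log n$, there exist a format update $\Delta W$, a prompt in $\mathcal V^w$ for each $x\in\{0,1\}^n$, and integers $T_0$ and $1\le J\le n^C$, such that $W=W'+\Delta W$ satisfies the following.*

(i) ***Free-form reasoning.*** *If $M$ halts on $x$ within $S$ steps, then the $T$-th generated token is its answer for every $T\ge n^C(S+1)$ with $T\equiv T_0\pmod J$. Every generated token wins by a logit margin of at least $1/C$.*

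(ii) ***Unchanged answer selection.*** *On every context, $W$ and $W'$ assign the same logits to $\mathsf{yes}$ and $\mathsf{no}$.*

(iii) ***Exact removal by pruning.*** *The nonzero singular values of $W$ are $\sqrt2$, $1$ and $\|\Delta W\|<1$, and $[W]_2=W'$. The pruned model answers $\mathsf{no}$ on every prompt for every $T\ge2$.*

*The prompt is computed from $x$ in logarithmic space, without running $M$. If $x$ is a concatenation of pairs $01$ and $10$, the prompt is a fixed template into which the bits of $x$ are copied.*

Encoding and padding the input with such pairs, we can therefore decide any PSPACE language with a format update, a polynomial window and a fixed template for each input length. For languages in P, the generation also has polynomial length.

### 3.2 Construction: The Generated Text Supplies Its Own Clock

Put $b_t=1$ if $z_t=\tau$, and $b_t=0$ otherwise. Our update implements a *threshold unit*

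$$b_t=\mathbf 1\Big[\sum_{j=1}^w a_jb_{t-j}>\theta\Big].\tag{1}$$

The same weights act at every position, and almost every position must hold data. A weight meant for one logic gate is therefore usually applied to unrelated data. We explain the solution through three questions. Appendix A gives the proofs.

**Q1. How can one unit act as many gates?** Suppose for now that the threshold may depend on $t\bmod P$. Call each residue class a *lane*. Each lane has about $R=\Theta(\log n)$ entries in the window. Almost all lanes copy the preceding lane, and together they form a queue of about $n$ bits. A constant number of lanes hold the logic, spaced so that the gates do not interfere. These lanes cost $O(\log n)$ positions.

**Q2. How does the unit know its lane?** Suppose that the data lanes have average close to $1/2$ and that the remaining lanes are almost empty. The lane averages then form a known pattern, whose shift reveals $t\bmod P$. A linear filter with bounded norm converts this pattern into the required threshold.

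**Q3. Why are the data lanes balanced?** The program stores its memory XORed with a periodic mask of $O(\log n)$ bits. For every memory content, some mask balances all short intervals at once. The program finds such a mask after each step and installs it from left to right, which keeps the intermediate contents nearly balanced.

### 3.3 Interpreting Format Removal

Table 1 shows how the three protocols judge the pruning in Theorem 1.

**Table 1:** Effect of removing the format update.

| Protocol | Before pruning | After pruning |
|---|---|---|
| Probability-based | Ranking given by $W'$ | Identical |
| Closed-form | Answer of $W'$, or invalid | Answer of $W'$, never invalid |
| Free-form | Answer of $M$ | Always $\mathsf{no}$ |

Anonymous (n.d.) warns that surface form may be useful under another protocol. Theorem 1 shows how far this can go. A component can have rank one, lie at the bottom of the nonzero spectrum and leave every answer logit unchanged, while performing all of the model's reasoning.

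**Other backbones.** Exact orthogonality is not needed for the computation. The unit we construct has $\|a\|_1+|\theta|\le C$ and margin $1/4$ (Lemma 3). Consider any frozen model with logits in $[-L,L]$. Suppose that linear probes $f_0,\dots,f_w$ of its hidden state recover $1,b_{t-1},\dots,b_{t-w}$ to within $1/(8C)$ on every context. Add $\lambda(\sum_ja_jf_j-\theta f_0)$ to the logit of $\tau$, with $\lambda>16L$. This term has the sign prescribed by (1) and magnitude greater than $2L$. The model therefore produces the same pattern of $\tau$ tokens.

## 4 The Length of Low-Rank Formats

### 4.1 Rank One with a Long Window

Every sequence generated by (1) is eventually periodic. Its *transient* is the initial part before periodicity begins. Both the period and the transient are at most $2^w$.

**Theorem 2 (Almost Maximal Orbits).** *There is an absolute constant $C$ such that the following hold for all large $w$.*

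(i) ***Lower bound.*** *Some threshold unit with window $w$ generates a sequence of least period at least $2^w/w^C$. Some such unit generates a transient of length at least $2^w/w^C$.*

(ii) ***Upper bound.*** *Any format update to any bigram model, with a fixed tie-breaking order, generates at most $|\mathcal V|\,2^{w-1}$ distinct blocks of $w$ consecutive tokens.*

By (ii), the generated window holds at most $w+O(1)$ bits for a fixed vocabulary. The memory in Theorem 1 is thus optimal up to $O(\log w)$.

### 4.2 Rank Two with a Window of Two

Theorem 1 of Anonymous (n.d.) stores a prefix using one rank-one term per token. Much less rank can suffice. When $w=2$, a repeated bigram sends generation into a loop, so a loop-free word over $N$ tokens has length at most $N^2+1$.

**Theorem 3 (A Longest Prefix at Rank Two).** *Let $w=2$ and $|\mathcal V|=N\ge3$. Some matrix of rank two extends a two-token prompt to a word of length $N^2+1$ containing every bigram exactly once. No matrix of rank one does so without ties.*

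### 4.3 Connection to Previous Results

**Autoregressive computation.** The idea that iterating a linear predictor yields nontrivial computation is due to earlier work. Malach (2024) simulates circuits with linear predictors whose weights depend on the position. Joshi et al. (2025), the closest work to Theorem 1, embed bounded-depth threshold circuits in a single time-invariant threshold unit with a polynomially larger window. They separate gates by padding with zeros, as we do. Li and Wang (2025) use queue machines to simulate space $n$ with window $O(n)$, but they design the entire transformer. Theorem 1 allows unbounded depth, changes only one logit, and needs window $n+O(\log n)$.

Pfau et al. (2024) show that transformers can compute in the hidden states above filler tokens. In our construction the computation is instead recorded in where the token occurs.

**Neurons with memory.** Recurrence (1) goes back to Caianiello and De Luca (1966). Ndoundam and Tchuente (2003) interleave short cycles with coprime lengths to obtain periods and transients of size $\exp(\Omega(\sqrt{w\log w}))$. We know of no larger published bound. Theorem 2 shows that the base-two logarithm of each maximum is $w-O(\log w)$.

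**Borrowed tools.** Choosing a mask to balance a word is guided scrambling (Fair et al., 1991). The logic lanes form a Sidon set, and Theorem 3 uses the cycle-joining method for de Bruijn sequences (Fredricksen, 1982). The step we believe to be new is recovering a clock from lane averages while almost the whole window carries changing data.

## 5 Conclusions

A rank-one update to the logit of one token can use all but logarithmically many positions of its window as working memory. Low rank and unchanged answer selection therefore do not show that a pruned component was irrelevant to reasoning.

## Limitations

Our results are constructions, and we do not claim that trained language models use this mechanism. The constants and the polynomial slowdown are large. The prompt must follow a prescribed layout, and the answer is read at prescribed lengths. We do not know whether the additive $O(\log w)$ loss is necessary.

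## References

Anonymous. n.d. Better reasoning or evaluation bias? Rethinking rank-based and layer-wise LLM pruning. ACL submission.

A. Bietti, V. Cabannes, D. Bouchacourt, H. Jégou, and L. Bottou. 2023. Birth of a transformer: A memory viewpoint. *NeurIPS*.

E. R. Caianiello and A. De Luca. 1966. Decision equation for binary systems: Application to neuronal behavior. *Kybernetik*, 3.

L. Chen, J. Bruna, and A. Bietti. 2025. Distributional associations vs in-context reasoning: A study of feed-forward and attention layers. *ICLR*.

I. J. Fair, W. D. Grover, W. A. Krzymien, and R. I. MacDonald. 1991. Guided scrambling: A new line coding technique for high bit rate fiber optic transmission systems. *IEEE Transactions on Communications*, 39.

H. Fredricksen. 1982. A survey of full length nonlinear shift register cycle algorithms. *SIAM Review*, 24.

N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. 2025. A theory of learning with autoregressive chain of thought. *COLT*.

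Q. Li and Y. Wang. 2025. Constant bit-size transformers are Turing complete. *NeurIPS*.

E. Malach. 2024. Auto-regressive next-token predictors are universal learners. *ICML*.

R. Ndoundam and M. Tchuente. 2003. Exponential transient length generated by a neuronal recurrence equation. *Theoretical Computer Science*, 306.

J. Pfau, W. Merrill, and S. R. Bowman. 2024. Let's think dot by dot: Hidden computation in transformer language models. *COLM*.

P. Sharma, J. T. Ash, and D. Misra. 2024. The truth is in there: Improving reasoning in language models with layer-selective rank reduction. *ICLR*.

## A Theoretical Details and Proofs

**Parameters.** Fix a program $M$. For an integer $D\ge2$, and $n$ large in terms of $M$ and $D$, put

$$r=\lceil3D^2\ln n\rceil,\qquad R=Dr,\qquad m=\lceil n/R\rceil,\qquad n'=mR+1.$$

Then $n<n'\le n+R\le2n$ and $\gcd(R,n')=1$. We choose $D$ in Lemma 3, using only quantities that depend on $M$.

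**Transducers.** A *transducer* consists of finite sets $Q,\Gamma$, a flag on each state in $Q$, and a map

$$\Phi=(\Phi_1,\Phi_2,\Phi_3):Q\times\Gamma^2\times\{0,1\}\to Q\times\Gamma\times\{0,1\}.$$

Its initial data are $q_{-1}$, the symbols $\gamma_{-r},\dots,\gamma_{-1}$, and an $n'$-periodic bit sequence $(y_i)_{i<0}$. For $i,j\ge0$, its run is defined by

$$\begin{aligned}(q_j,\gamma_j,y_{Dj})&=\Phi(q_{j-1},\gamma_{j-r},\gamma_{j-r+1},y_{Dj-n'}),\\ y_i&=y_{i-n'}\qquad\text{if }D\nmid i.\end{aligned}\tag{2}$$

We call $i$ a *slot*. Thus $y_i$ is the content of cell $i\bmod n'$ of a circular tape just after slot $i$.

### A.1 From a Program to One Threshold Unit

**Lemma 1 (Balanced Simulation).** *There is a transducer, depending only on $M$, with the following property. For every $D$, all large $n$ and every input $x$, there are initial data such that:*

(a) *any $R$ consecutive terms of $(y_i)_{i\in\mathbb Z}$ have average within $4/D$ of $1/2$;*

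(b) *the flags of $q_0,q_1,\dots$ are the successive flags of $M$ on $x$, each repeated between $1$ and $n^{c}$ times, where $c=c(M,D)$.*

**Lemma 2 (Periodic Thresholds).** *There are even integers $0<p_0<p_K<s$, with $p_0$ a power of two, and numbers $\Lambda,\theta_0,\dots,\theta_s,\theta_*$, all depending only on $M$, with the following property. Put $P=s+m$ and $\theta_p=\theta_*$ for $s<p<P$. There are weights $a_j^\circ$, supported on $2\le j\le RP+s$ and with $\|a^\circ\|_1\le\Lambda$, such that every run in Lemma 1 has an encoding $(b_t)_{t\in\mathbb Z}$ satisfying:*

(a) *for all $t\ge0$,*

$$(2b_t-1)\Big(\sum_ja_j^\circ b_{t-j}-\theta_{t\bmod P}\Big)\ge\tfrac12;$$

(b) *any $R$ consecutive entries of lane $p$ have average within $4/D$ of $(1-\chi_p)/2$, where $\chi$ is the indicator of $\{0,\dots,s-1\}\setminus\{p_0\}$;*

(c) *for $j\ge0$, the bit $b_{DjP+p_K}$ is the flag of $q_j$, and the next bit is $0$.*

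**Lemma 3 (Removing the Clock).** *There are constants $D,C$, depending only on $M$, such that for all large $n$ the following holds. There are weights $a_j$, supported on $2\le j\le RP+s$, and a threshold $\theta$, with $\|a\|_1+|\theta|\le C$, such that every encoding in Lemma 2 satisfies*

$$(2b_t-1)\Big(\sum_ja_jb_{t-j}-\theta\Big)\ge\tfrac14\qquad(t\ge0).$$

### A.2 Proofs

**Proof of Lemma 1.**

**Step 1: masks.** Pad the main tape of $M$ to $n'$ cells with alternating bits, which $M$ ignores. The *imbalance* of a word on an interval is the absolute difference between its number of ones there and half the length. Call a word *good* if its imbalance is at most $r/D$ on every interval of length at most $r$.

Take any word $X\in\{0,1\}^{n'}$ and a uniformly random mask $\sigma\in\{0,1\}^r$. On an interval of length at most $r$, the bits $X_\ell\oplus\sigma_{\ell\bmod r}$ are independent and uniform. By Hoeffding's inequality and a union bound, the masked word fails to be good with probability at most

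$$2(n')^2e^{-2r/D^2}\le8n^{-4}<1.$$

So every $X$ has a mask that makes it good.

**Step 2: a balanced program.** We simulate $M$ by a machine $M'$ with random access to $n'$ main cells. These hold the masked tape of $M$, initially under the lexicographically first mask that makes it good. To simulate one step, $M'$ does the following.

1. It performs the step of $M$, changing at most one main cell.
2. It tries all masks, without writing to the main cells, until it finds one that makes the new tape of $M$ good.
3. It rewrites the main cells from left to right under the new mask.

The work tape of $M'$ holds two masks, the work tape and head positions of $M$, the numbers $n,n',D,r,R$, and a fixed number of counters. This is $O(r)$ bits, with a constant depending only on $M$. It therefore fits in $r$ cells over an alphabet depending only on $M$. The numerical parameters are stored as data, so the transition table of $M'$ does not depend on $D$ or $n$. A simulated step takes $2^rn^{O(1)}=n^{O(1)}$ steps.

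At all times, the main cells hold a prefix of a good word followed by a suffix of a word within one bit of a good word. Every interval of length at most $r$ thus has imbalance at most $2r/D+1$. A cyclic interval of length $R$ splits into at most $D+1$ such intervals. Its imbalance is at most

$$(D+1)(2r/D+1)\le4r.\tag{3}$$

**Step 3: the transducer.** Steps $j=kr,\dots,kr+r-1$ of (2) form *sweep* $k$, which rewrites the $r$ work cells from left to right. Mark the two end cells, and store the state of $M'$ in the cell under its head. The transducer sees the old contents of a cell and its right neighbor, and remembers the old content of the left neighbor. One sweep can therefore perform one work-tape step of $M'$.

The first step of sweep $k$ meets main cell $kR\bmod n'$. Since $\gcd(R,n')=1$, each main cell corresponds to one residue $k\bmod n'$. To access a cell, $M'$ computes this residue, writes it on an address track, and waits.

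Another track holds the sweep number modulo $n'$, least significant bit first. During a sweep, the transducer increments it and compares the result with the address and with a stored copy of $n'-1$. After equality with $n'-1$, the next increment is replaced by a reset. These operations need only finite state.

When a sweep finds $M'$ waiting for the number of the next sweep, the transducer makes the access at the first step of that next sweep. It then carries the result to the head. At every other step it leaves the main cell unchanged. Each access takes $O(n')$ sweeps.

The transducer keeps the flag of $M$ in its state and updates it at the end of each simulated step. This gives (b).

A main cell can change only in its own slots. Hence $y_{i-R+1},\dots,y_i$ are the contents of a cyclic interval just after slot $i$, or of the initial tape if $i<0$. Dividing (3) by $R$ gives (a). $\square$

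**Proof of Lemma 2.**

**Step 1: threshold gates.** We define *control streams*

$$I,\qquad G^\omega\ \ (\omega\in Q\times\Gamma^2\times\{0,1\}),\qquad A^q\ \ (q\in Q),\qquad B^\gamma\ \ (\gamma\in\Gamma),\qquad O.$$

Let $I_i=y_{i-n'}$ for all $i$. At slot $i=Dj$, let

- $G^\omega_i$ indicate that $\omega$ is the argument of $\Phi$ in step $j$,
- $A^q_i$ indicate that $q_j=q$,
- $B^\gamma_i$ indicate that $\gamma_j=\gamma$,
- $O_i$ be the flag of $q_j$.

These four kinds of streams are $0$ when $D\nmid i$, and at negative $j$ where the relevant object is undefined.

Write $\omega=(q,\gamma,\gamma',\beta)$. For every $i\ge0$, equation (2) gives

$$\begin{aligned}
I_i&=\mathbf 1\big[y_{i-n'}>\tfrac12\big],\\
G_i^\omega&=\mathbf 1\big[A^q_{i-D}+B^\gamma_{i-R}+B^{\gamma'}_{i-R+D}+(2\beta-1)I_i>\tfrac52+\beta\big],\\
A_i^q&=\mathbf 1\big[\textstyle\sum_{\Phi_1(\omega)=q}G_i^\omega>\tfrac12\big],\\
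B_i^\gamma&=\mathbf 1\big[\textstyle\sum_{\Phi_2(\omega)=\gamma}G_i^\omega>\tfrac12\big],\\
O_i&=\mathbf 1\big[\textstyle\sum_{q\text{ flagged}}A_i^q>\tfrac12\big],
\end{aligned}\tag{4}$$

and

$$y_i=I_i+\sum_\omega\big(\Phi_3(\omega)-\beta(\omega)\big)G_i^\omega.\tag{5}$$

Each gate in (4) has margin at least $1/2$, and no stream reads itself. Number the control streams $0,\dots,K$ in the order listed, so that $I$ is first and $O$ is last. Within one slot, a stream reads only streams with smaller numbers.

**Step 2: layout.** Put

$$H=2^{K+1},\qquad p_k=8H-2+2^{k+1},\qquad s=12H.$$

The numbers $p_k$ are even and lie in $[8H,9H)$, and $p_0=8H$. By uniqueness of binary expansions, a sum $p_k+p_l$ determines the multiset $\{k,l\}$. Define $b_{iP+p}$, for $i\in\mathbb Z$ and $0\le p<P$, by Table 2.

**Table 2:** Contents of slot $i$.

| Lane | Content |
|---|---|
| $p_k$ | Control stream $k$ at slot $i$ |
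| Any other $p<s$ (a *zero lane*) | $0$ |
| $s+l$, for $0\le l<m$ | $y_{i-lR}$ |

Part (c) holds because $p_K+1$ is a zero lane. For lane $p_0$ and lanes $p\ge s$, part (b) follows from Lemma 1(a). Every other lane is nonzero in at most one slot out of every $D$, which completes (b).

**Step 3: weights.** A term that makes lane $p$ read lane $p'$ with a delay of $k$ slots is a *wire*. We add its weight to $a^\circ$ at lag $kP+p-p'$. There are four kinds.

- *Internal wires* are the terms of (4) that read control streams.
- The *input wire* has $p=p_0$, $p'=-1$, $k=R$ and weight $1$. From slot $i$ it reads lane $P-1$ of slot $i-R-1$, which holds $y_{i-n'}$.
- *Write wires* are the terms of (5), with $p=s$ and weights multiplied by $2\Lambda_1+1$. Here $\Lambda_1$ is the total absolute weight of the first two kinds.
- The *copy wire* has lag $RP+1$ and weight $2\Lambda_2+1$. Here $\Lambda_2$ is the total absolute weight of the first three kinds.

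Let $\Lambda$ be the total absolute weight of all wires. The numbers $\Lambda_1,\Lambda_2,\Lambda$ depend only on $\Phi$. All lags lie between $2$ and $RP+s$.

**Step 4: control lanes.** Evaluate $\sum_ja_j^\circ b_{t-j}$ at a time $t\ge0$ in a control lane $p''$. A wire designed for a different lane $p$ reads lane $p''-p+p'$. We check that this is always a zero lane.

- For an internal wire, it lies in $(7H,10H)$. If it were a control lane $p'''$, then $p''+p'=p+p'''$. This forces $p=p''$ or $p=p'$, and both are excluded.
- For the input wire, it is $p''-p_0-1\in[1,H)$.
- For a write wire, it is $p''+p'-s\in[4H,6H)$.

The copy wire reads the odd lane $p''-1$, which is also a zero lane. So only the wires designed for $p''$ contribute. Taking $\theta_{p''}$ from (4) gives (a) on this lane.

**Step 5: the other lanes.** On lane $s$, the copy wire reads the zero lane $s-1$. The write wires contribute $(2\Lambda_1+1)y_i$, and the rest contribute at most $\Lambda_1$ in absolute value. Take $\theta_s=\Lambda_1+\frac12$.

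On a lane $p>s$, the copy wire reads lane $p-1$ at slot $i-R$, which equals $b_{iP+p}$. It contributes $(2\Lambda_2+1)b_{iP+p}$, and the rest contribute at most $\Lambda_2$ in absolute value. Take $\theta_*=\Lambda_2+\frac12$.

On zero lanes, take $\theta_p=\Lambda+\frac12$. This proves (a) in every case. $\square$

**Proof of Lemma 3.**

**Step 1: the lane pattern is invertible.** We claim that

$$F(\zeta)=\sum_p\chi_p\zeta^p=1+\zeta+\dots+\zeta^{s-1}-\zeta^{p_0}$$

has no zero on the unit circle. We have $F(1)=s-1\ne0$. Suppose that $F(\zeta)=0$ with $|\zeta|=1$ and $\zeta\ne1$. Multiplying by $1-\zeta$ gives

$$1+\zeta^{p_0+1}=\zeta^s+\zeta^{p_0}.$$

If both sides vanish, then $\zeta^{p_0+1}=\zeta^{s-p_0}=-1$. Since $p_0+1$ is odd and $s-p_0$ is even, $\zeta^{(p_0+1)(s-p_0)}$ would equal both $1$ and $-1$.

So both sides are nonzero. A nonzero sum of two unit complex numbers determines them up to order. As $\zeta^{p_0+1}\ne\zeta^{p_0}$, we get $\zeta^{p_0}=1$ and $\zeta^s=\zeta^{p_0+1}$, whence $\zeta^{s-1}=1$. But $p_0$ is a power of two and $s-1$ is odd, so $\zeta=1$. This contradiction proves the claim.

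**Step 2: the filter.** The function $1/F$ is holomorphic on an annulus containing the unit circle. Its Laurent coefficients form a sequence $\psi\in\ell^1(\mathbb Z)$ with $\psi*\chi=\delta_0$.

Let $\kappa_p=\theta_p-\theta_*$ for $0\le p\le s$, and $\kappa_p=0$ for all other integers $p$. Put $\varphi=2\,\psi*\kappa$, so that $\varphi*\chi=2\kappa$. The sequence $\varphi$ depends only on $M$. We now fix

$$D=\max\{2,\lceil16\|\varphi\|_1\rceil\}.$$

Let $\bar\varphi_l=\sum_{k\equiv l\ (\mathrm{mod}\ P)}\varphi_k$. Summing over residue classes preserves convolutions and does not increase the $\ell^1$ norm. Hence $\bar\varphi*\chi=2\kappa$ on $\mathbb Z/P$, and $\|\bar\varphi\|_1\le\|\varphi\|_1$.

**Step 3: the clock.** Define

$$c_t=\frac1R\sum_{j=2}^{RP+1}\bar\varphi_{j\bmod P}\big(b_{t-j}-\tfrac12\big).$$

Let $p=t\bmod P$. The lags $j\equiv l\pmod P$ in this sum read exactly $R$ consecutive entries of lane $p-l$. By Lemma 2(b),

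$$\big|c_t+\kappa_p\big|=\Big|c_t+\tfrac12\sum_l\bar\varphi_l\chi_{p-l}\Big|\le\frac{4\|\varphi\|_1}{D}\le\frac14.$$

Therefore $\sum_ja_j^\circ b_{t-j}+c_t-\theta_*$ is within $1/4$ of $\sum_ja_j^\circ b_{t-j}-\theta_p$. The former expression has the form $\sum_ja_jb_{t-j}-\theta$, with coefficients independent of $t$ and $x$. They satisfy

$$\|a\|_1+|\theta|\le\Lambda+\theta_*+2\|\varphi\|_1.$$

The margin follows from Lemma 2(a). $\square$

**Proof of Theorem 1.** Take the unit of Lemma 3. Its largest lag is at most

$$w_0=RP+s=mR+s(R+1)\le n+O(\log n).$$

Let $w\ge w_0$. Put $\varepsilon=1/\big(2(\|a\|_1+|\theta|)\big)$ and

$$v=\varepsilon\sum_{j=2}^wa_je_j(\tau)+\frac{1-\varepsilon\theta}{w-1}\sum_{j=2}^w\sum_{z\in\mathcal V}e_j(z),\qquad\Delta W=u_\tau v^\top .$$

Under $W$, the logit of $\tau$ is $1+\varepsilon(\sum_ja_jb_{t-j}-\theta)$. The two answer logits are $1$ and $0$, exactly as under $W'$. This proves (ii) and shows that generation follows (1).

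The prompt is $b_{-w_0},\dots,b_{-1}$, written with $\tau$ for $1$ and $\mathsf{no}$ for $0$, and padded on the left with $\mathsf{no}$. It consists of masked input bits, the encoded initial work tape and fixed symbols. It is computed in logarithmic space by searching for the first mask that makes the padded input good. If $x$ consists of pairs $01$ and $10$, that mask is zero, which gives the fixed template.

By Lemma 3 and induction on $t$, the model generates the pattern $(b_t)_{t\ge0}$, with logit margin at least $\min\{1,\varepsilon/4\}$. By Lemma 2(c), the token at $t=DjP+p_K+1$ is not $\tau$, and it follows $\tau$ exactly when $q_j$ is flagged. It is therefore $\mathsf{yes}$ exactly when $q_j$ is flagged. Taking $J=DP$ and $T_0=p_K+2$, Lemma 1(b) gives (i).

Finally, $v$ does not involve lag $1$. So the vectors $v$, $e_1(\tau)$ and $e_1(\mathsf{yes})+e_1(\mathsf{no})$ are orthogonal, and the three terms of $W$ are its singular components. Their singular values are $\|v\|$, $1$ and $\sqrt2$. For $w\ge29$,

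$$\|v\|\le\tfrac12+\tfrac32\sqrt{3/(w-1)}<1.$$

Thus $[W]_2=W'$. This model never generates $\tau$, so it generates $\mathsf{no}$ from its second token onward. This proves (iii). $\square$

**Proof of Theorem 2.** For (i), apply Lemmas 1–3 with $n=w-\lceil C_0\log w\rceil$, where $C_0$ is a large constant. Let $o_j=b_{DjP+p_K}$ be the flag of $q_j$. If $b$ has period $\pi$ from time $t_0$ onward, then $o$ has period $\pi$ on the indices with $DjP+p_K\ge t_0$.

First let $M$ increment an $n$-bit counter forever, setting its flag to the top bit after each increment. Then $o$ has infinitely many ones and infinitely many runs of at least $2^{n-1}$ zeros. Hence $\pi>2^{n-1}$.

Next let $M$ count from zero, raise its flag on overflow, and halt. Then $o$ begins with at least $2^n$ zeros and is eventually always one. Its last zero must occur before $t_0$, so $t_0\ge2^n$. Since $2^{n-1}\ge2^w/w^{C}$ for a suitable $C$, this proves (i).

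For (ii), a format update does not change the order of the logits of tokens other than $\tau$. Any generated token other than $\tau$ is therefore determined by its predecessor. So a generated block of length $w$ is determined by its first token and by which of the other $w-1$ positions hold $\tau$. $\square$

**Proof of Theorem 3.** Identify $\mathcal V$ with $\{0,\dots,N-1\}$. Consider the permutation $U(a,b)=(b,a+1\bmod N)$ of the bigrams. It sends the difference $d=b-a$ to $1-d$, and $U^2$ adds one to both entries. Its cycles are therefore

$$\mathcal C_d=\{(a,b):b-a\equiv d\text{ or }1-d\pmod N\},\qquad1\le d\le k=\lceil N/2\rceil .$$

Let $\sigma_d=(N-1-d,\,N-1)\in\mathcal C_d$. For $2\le d\le k$, change the successor of $\sigma_d$ to $U(\sigma_{d-1})$. Starting from $U(\sigma_k)$, the new map traverses $\mathcal C_k,\mathcal C_{k-1},\dots,\mathcal C_1$ in turn. It visits each of the $N^2$ bigrams once.

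Put $E=\{N-1-k,\dots,N-3\}$. The token following $(a,b)$ is now $a+2$ if $a\in E$ and $b=N-1$, and is $a+1\bmod N$ otherwise. In both cases it is the unique integer nearest to $f(a)+g(b)$, where

$$f(a)=(a+1\bmod N)+\tfrac13\mathbf 1[a\in E],\qquad g(b)=\tfrac13\mathbf 1[b=N-1].$$

It is thus the unique maximizer over $c$ of $c\,(f(a)+g(b))-c^2/2$. These are the logits of the rank-two matrix

$$\Big(\sum_cc\,u_c\Big)\Big(\sum_af(a)e_2(a)+\sum_bg(b)e_1(b)\Big)^{\!\top}-\frac12\Big(\sum_cc^2u_c\Big)\Big(\sum_ae_2(a)\Big)^{\!\top}.$$

At rank one, all logit vectors are multiples of one vector, so at most two distinct tokens can be generated without ties. A word containing every bigram contains each token at least $N\ge3$ times. All $N$ tokens would therefore have to be generated after the two-token prompt, which is impossible. $\square$
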